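# Gauss's principle on Riemannian manifolds: when is the Fréchet mean a maximum likelihood estimate?

Claude

*Autonomous unpublished manuscript*

## Abstract

For the Gaussian distribution on a Riemannian homogeneous space, the maximum likelihood estimate (MLE) of the location parameter is the Fréchet mean (FM) of the samples. We ask which other families of densities have this property. Assuming no invariance of the family, we determine their form on every complete Riemannian manifold. Unless the manifold is a line or a global Riemannian product, the density must be a Gaussian kernel times a function of the data point alone. On the compact Stiefel manifold this function is constant, except at a countably infinite set of scales, where non-Gaussian families do exist. No bounded sample size suffices for this characterization. Finally, every closed manifold of dimension at least two has a smooth metric whose FM is not the MLE of any nontrivial family.

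## 1 Introduction

Orthonormal frames, subspaces and covariance matrices are commonly summarized by their Fréchet mean, a minimizer of $\mu\mapsto\sum_j d^2(x_j,\mu)$. A standard justification is that the FM maximizes the likelihood of the Gaussian density

$$f(x;\mu,\sigma)=\frac1{C(\sigma)}\exp\Big(-\frac{d^2(x,\mu)}{2\sigma^2}\Big).\tag{1.1}$$

Said et al. [15] showed this for symmetric spaces of non-positive curvature. Chakraborty and Vemuri [5] showed it for homogeneous spaces, with the Stiefel manifold as their main example (see also [6]). Said [14] adopts the property as the definition of a Gaussian distribution.

Gauss argued in the opposite direction: he required the mean to be the MLE and derived the normal law [2, 10]. His argument needs a location family. Without that assumption, natural exponential families qualify too, as Poincaré observed. This suggests two questions on a manifold. Does the FM force the model (1.1)? And without homogeneity, is the FM the MLE of any model at all?

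Throughout, $\mathcal M$ is a complete connected smooth Riemannian manifold of dimension $m$, and $d$ is its geodesic distance.

**Definition 1.1.** A *family* is a positive continuous function $q(x;\mu)$ on $\mathcal M\times\mathcal M$ that is a probability density in $x$ for each $\mu$. If $\mathcal M$ is not homogeneous, we also require $q$ to be smooth near the diagonal. The family is *trivial* if it does not depend on $\mu$. It has the *Gauss property* if, for every finite sample (repetitions allowed), at least one FM maximizes the likelihood.

### 1.1 Key Contributions

(i) We find the form of all families with the Gauss property on any complete manifold (Theorem 3.1). (ii) On the Stiefel manifold, the nontrivial ones are exactly the Gaussians (1.1), apart from exceptional families whose scales form a countable set accumulating at $0$ (Theorem 4.1). Samples of unbounded size are needed for this (Proposition 4.2). (iii) On every closed manifold with $m\ge2$, we construct a metric that admits only trivial families with the Gauss property (Theorem 5.1).

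On spheres, the characterizations of von Mises, of Bingham and Mardia, and of Duerinckx and Ley (see [9]) concern location families. For the arithmetic mean, the loss functions it minimizes are the Bregman divergences, by Savage [16] and Banerjee, Guo and Wang [3]. Our first step, Proposition 3.1, is a version of Osband's principle [11], which Navas [13] has recently put in geometric form.

The remaining steps are global. The answer in (i) depends on whether $\mathcal M$ is a product globally, and not only locally, so the proof has to cross the cut locus. Results (ii) and (iii) come from the requirement that densities integrate to one. The geometric argument treats Hessians of $d^2$ as if they were shape operators. It is modelled on Moore's splitting lemma [12] and on the commuting Codazzi tensors of Dajczer and Tojeiro [8].

Section 2 gives the geometric background and a splitting criterion. Section 3 proves the classification. Section 4 treats the Stiefel manifold, Section 5 gives the non-existence result, and Section 6 concludes.

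## 2 Mathematical Background: the squared distance and Riemannian products

We call $\mathcal M$ *indecomposable* if it is not isometric to a product of two manifolds of positive dimension. We use de Rham's decomposition theorem, and Tashiro's theorem [17]: a complete manifold carrying a function whose Hessian is the metric is Euclidean. Symmetric operators are identified with bilinear forms.

**Derivatives of the squared distance.** Put $c(x,\mu)=\frac12d^2(x,\mu)$. The symbol $\nabla$ without the subscript $x$ acts on $\mu$. A pair $(x,\mu)$ is *regular* if $\mu\notin\operatorname{Cut}(x)$. At regular pairs, and for $a,b\in T_\mu\mathcal M$, define

$$V=\nabla c=-\operatorname{Exp}_\mu^{-1}x,\qquad H=\nabla V,\qquad K=H-I,$$

$$X=\nabla_xc,\qquad X_a=\nabla_x\langle V,a\rangle,\qquad G(a,b)=\langle X_a,X_b\rangle.$$

Since $x\mapsto V$ is a chart, $G$ is positive definite. The vectors $X$ and $X_a$ also act as derivatives in $x$, with $\mu$ fixed. Differentiating $|V|^2=2c$ gives $KV=0$ and $X_V=X$. Differentiating $|X|^2=2c$ in $\mu$ once and twice gives

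$$XV=V,\qquad X_aV=Ga,\qquad GV=V,\qquad G=H-XH.\tag{2.1}$$

A third differentiation gives

$$(\nabla_wK)(a,b)=X_aH(w,b)+X_bH(w,a)+X_wK(a,b)+X(\nabla_wK)(a,b).\tag{2.2}$$

**The cut locus.** A *cleave pair* is a pair joined by exactly two minimizing geodesics and conjugate along neither. We use the following facts.

1. $\operatorname{Cut}(x)$ is a closed null set with connected complement. The points where $c(x,\cdot)$ is not differentiable are dense in it [4].
2. The points of $\operatorname{Cut}(x)$ that do not form a cleave pair with $x$ make up a closed set $S_x$ of zero $(m-1)$-dimensional Hausdorff measure [1, §2.4]. Such a set does not disconnect a connected open set.
3. Near a cleave pair, $c=\min(c^+,c^-)$ with $c^\pm$ smooth. The non-regular pairs there are cleave pairs and form the hypersurface $\Sigma=\{c^+=c^-\}$.

Write $\Sigma_x$ and $\Sigma^\mu$ for the slices of $\Sigma$ with $x$, respectively $\mu$, fixed. The *jump* $J=V^+-V^-\neq0$ is normal to $\Sigma_x$. The vector $X^+$ is transverse to $\Sigma^\mu$, because

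$$X^+(c^+-c^-)=\tfrac12|X^+-X^-|^2>0.$$

By continuity, differential identities valid at regular pairs hold on $\Sigma$ for each branch.

**Definition 2.1.** Let $\mathcal K_\mu$ consist of the operators $K(x,\mu)$ at regular pairs and $J\otimes J$ at cleave pairs. A subspace $E\subset T_\mu\mathcal M$ is *adapted* if all these operators preserve it. It is *active* if at least one of them is nonzero on it. A distribution has either property if it has it at every point.

If $E$ is adapted, then so is $E^\perp$, and every jump lies in $E$ or in $E^\perp$. By (2.1), $G$ preserves $E$.

**Lemma 2.1.** *If $E$ is adapted, the curvature tensor vanishes whenever one argument is in $E$ and another is in $E^\perp$.*

*Proof.* We have $K(\operatorname{Exp}_\mu tv,\mu)=-\frac{t^2}3R(\cdot,v)v+O(t^3)$. Hence $R(u,v,v,w)=0$ for $u\in E$, $w\in E^\perp$ and all $v$. Polarizing gives $R(u,a,b,w)=-R(u,b,a,w)$. If also $a\in E$, the three terms in the Bianchi identity

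$$R(u,a,b,w)+R(a,b,u,w)+R(b,u,a,w)=0$$

are therefore equal, and so they vanish. Exchanging $E$ and $E^\perp$ covers the remaining cases. ∎

The next proposition obtains a global product from information on an arbitrarily small open set.

**Proposition 2.1.** *If a nonempty open set carries a parallel adapted distribution of rank strictly between $0$ and $m$, then $\mathcal M$ is decomposable.*

*Proof.* Shrink the set to a Riemannian product $U=U_1\times U_2$ of coordinate boxes, with the distribution tangent to $U_1$. Write $V=V_1+V_2$ accordingly.

*The squared distance splits.* Fix any $x\in\mathcal M$, and let $s,t$ be coordinates on $U_1,U_2$ respectively. By Fact 2 and Sard's theorem, almost every $t$-line misses $S_x$ and crosses the rest of $\operatorname{Cut}(x)$ transversally. Between crossings, $\partial_t\partial_sc=H(\partial_t,\partial_s)=0$. At a crossing, $\langle J,\partial_t\rangle\ne0$, so $J\in TU_2$ and $\partial_sc$ does not jump. Since $c$ is locally Lipschitz, it follows that

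$$c(x,\mu)=\alpha(x,\mu_1)+\beta(x,\mu_2)\qquad(x\in\mathcal M,\ \mu\in U).$$

The two sides of $|V_1|^2-2\alpha=2\beta-|V_2|^2$ depend on different variables. We may thus normalize so that $\alpha=\frac12|V_1|^2$ and $\beta=\frac12|V_2|^2$ at regular pairs. In particular, $\alpha,\beta\ge0$.

Both functions are locally Lipschitz in $x$. Indeed, if $(x,\mu')$ is regular, then $\alpha(\cdot,\mu_1)=c(\cdot,(\mu_1,\mu_2'))-\beta(\cdot,\mu_2')$, and the last term is smooth near $x$.

*The metric splits near every point.* By Fact 1, $U\setminus\operatorname{Cut}(x)$ is a product set. For $\mu$ in this set, let $\mathcal D_i=\{X_a:a\in T_{\mu_i}U_i\}\subset T_x\mathcal M$. This space depends only on $x$ and $\mu_i$. Since $G$ is block diagonal, $\mathcal D_1=\mathcal D_2^\perp$. So both spaces depend only on $x$, and they define smooth distributions on all of $\mathcal M$.

Use the chart $(y_1,y_2)=(V_1,V_2)(\cdot,\mu)$ near $x$. In it, $\mathcal D_2=\ker dy_1$ and $\mathcal D_1=\ker dy_2$. For $\mu_1'$ near $\mu_1$, the gradient $X_{V_1}$ of $\alpha(\cdot,\mu_1')$ lies in $\mathcal D_1$. This function therefore depends only on $y_1$, and so does its squared gradient norm $G(V_1,V_1)=2\alpha$.

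As $\mu_1'$ varies, the differentials $d_{y_1}\alpha$ fill an open set of covectors, because $a\mapsto X_a$ is injective. Hence the $y_1$-block of the inverse metric is independent of $y_2$. The symmetric statement holds too, so $\mathcal D_1$ and $\mathcal D_2$ are parallel.

*The deck group splits.* By de Rham's theorem, $\mathcal M=(\widetilde{\mathcal M}_1\times\widetilde{\mathcal M}_2)/\Gamma$, where each $\gamma\in\Gamma$ has the form $(\gamma_1,\gamma_2)$. Let $(z_1,z_2)$ lie over $\mu\in U$. The lift of $\alpha(\cdot,\mu_1)$ is locally Lipschitz with gradient almost everywhere in $\mathcal D_1$, so it depends only on the first factor. Likewise, the lift of $\beta(\cdot,\mu_2)$ depends only on the second.

Both lifts vanish on the fibre over $\mu$, and hence at $(\gamma_1z_1,z_2)$. This point therefore also lies over $\mu$. By Baire's theorem, one element of the countable group $\Gamma$ agrees with $(\gamma_1,\mathrm{id})$ on an open set, and hence everywhere. So $\Gamma=\Gamma_1\times\Gamma_2$ and $\mathcal M$ is a product. ∎

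## 3 Families whose MLE is the Fréchet mean

By induction on dimension, write $\mathcal M=\mathbf R^{m_0}\times\mathcal M_1\times\dots\times\mathcal M_r$, where each $\mathcal M_i$ is indecomposable and is not a line. Let $d_i$ be the distance on $\mathcal M_i$. For a convex $C^1$ function $\phi$, the Bregman divergence is $D_\phi(x,\mu)=\phi(x)-\phi(\mu)-\langle\nabla\phi(\mu),x-\mu\rangle$.

**Theorem 3.1.** *A family has the Gauss property if and only if*

$$q(x;\mu)=h(x)\exp\Big(-D_\phi(x_0,\mu_0)-\frac12\sum_{i=1}^ra_i\,d_i^2(x_i,\mu_i)\Big)\tag{3.1}$$

*for a positive continuous $h$, a convex $C^1$ function $\phi$ on $\mathbf R^{m_0}$, and constants $a_i\geq0$.*

### 3.1 The likelihood equation

Let $q$ have the Gauss property, and put $\ell(x,\mu)=\log q(x;x)-\log q(x;\mu)$. Samples of size one show that $\ell\ge0$.

**Proposition 3.1.** *There is a field $A$ of endomorphisms of $T\mathcal M$, with distributional coefficients, such that for every $x$*

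$$\nabla\ell(x,\cdot)=A\,V(x,\cdot)\quad\text{on }\mathcal M\setminus\operatorname{Cut}(x).\tag{3.2}$$

*If $q$ is smooth near the diagonal, then $A$ is smooth.*

*Proof.* Suppose that $\theta_j$ are smooth positive weights on an open set, and that each $\mu$ in this set is the unique minimizer of $\sum_j\theta_j(\mu)c(x_j,\cdot)$. Approximate the weights by rationals. The FMs of the corresponding samples tend to $\mu$, so

$$\sum_j\theta_j(\mu)\,[\ell(x_j,\mu')-\ell(x_j,\mu)]\ge0\quad\text{for all }\mu'.$$

In a chart, take $\mu'=\mu\pm te$, divide by $t$, and let $t\downarrow0$. This gives, in the sense of distributions,

$$\sum_j\theta_j\nabla\ell(x_j,\cdot)=0.\tag{3.3}$$

Fix $o\in\mathcal M$. Choose $\delta$ so small that the ball $\mathcal B(o,3\delta)$ is convex and each $c(y,\cdot)$, $y\in\mathcal B(o,\delta)$, is smooth with positive definite Hessian on it. Choose $y_0,\dots,y_m\in\mathcal B(o,\delta)$ such that the vectors $V(y_j,o)$ span a simplex with $0$ in its interior.

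On a neighborhood $U$ of $o$ there are smooth positive weights with $\sum_j\theta_jV(y_j,\cdot)=0$. They satisfy the hypothesis above, since every minimizer lies in $\mathcal B(o,2\delta)$. Define $A$ on $U$ by imposing (3.2) for $y_1,\dots,y_m$. By (3.3), it then holds for $y_0$.

Now let $(x,o')$ be regular with $o'\in U$. Near $o'$, write $V(x,\cdot)=\sum_{j\ge1}t_jV(y_j,\cdot)$ and put $t_0=0$. Give $x$ the weight $\epsilon$ and $y_j$ the weight $\theta_j(\mu)-\epsilon t_j(\mu)$. Then $\mu$ is a critical point of the weighted sum.

As $(\epsilon,\mu)\to(0,o')$, all global minimizers tend to $o'$, and the sum is strictly convex on a fixed ball about $o'$. So for small $\epsilon>0$, every $\mu$ near $o'$ is the unique minimizer for its weights. Now (3.3) gives (3.2) for $x$ near $o'$. Since (3.2) determines $A$, the local definitions agree. ∎

Call $(\ell,A)$ *admissible* if $\ell$ is continuous, nonnegative and zero on the diagonal, $A$ is smooth, and (3.2) holds.

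**Lemma 3.1.** *For an admissible pair, $A$ is symmetric and positive semidefinite. It satisfies the Codazzi equation $(\nabla_aA)b=(\nabla_bA)a$, and it commutes with every operator in $\mathcal K_\mu$.*

*Proof.* The Hessian of $\ell(x,\cdot)$ is

$$\langle(\nabla_aA)V,b\rangle+\langle AHa,b\rangle,$$

and it is symmetric in $a,b$. Taking $x=\mu$ proves the first claim. Since $H=I+O(|V|^2)$, the term linear in $V$ gives the Codazzi equation. The first summand is then symmetric, so $AH=HA$.

At a cleave pair, continuity of $\ell$ makes its one-sided derivatives along $\Sigma_x$ agree. Hence $AJ$ is normal to $\Sigma_x$, so $J$ is an eigenvector of $A$. ∎

### 3.2 Indecomposable manifolds

Let $E$ be a distribution of positive rank on an open set. Put $W=E^\perp$, and let $\Pi$ be the orthogonal projection onto $E$. We call $E$ *spherical* if there is a section $\eta$ of $W$ such that

$$\Pi\nabla_uw=-\langle\eta,w\rangle u,\qquad \nabla_u\eta\in E\tag{3.4}$$

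for all sections $u$ of $E$ and $w$ of $W$. Define the tensor $B(a,w)=\Pi\nabla_aw$ for $a,w\in W$.

**Lemma 3.2.** *If $E$ is spherical and adapted, every operator in $\mathcal K_\mu$ annihilates $\eta$ and all values of $B$.*

*Proof.* Write $V_1=\Pi V$ and $V_2=V-V_1$, so that $KV_1=KV_2=0$. For $w\in W$, put $Y_w=X_w+\langle\eta,w\rangle X$. By (2.1),

$$Y_wV_1=\langle\eta,w\rangle V_1,\qquad Y_wV_2=Gw+\langle\eta,w\rangle V_2.\tag{3.5}$$

*Regular pairs.* Let $u,u'\in E$, and differentiate $K(u,w)=0$ along $u'$. Lemma 2.1 gives $(\nabla_wK)u'-(\nabla_{u'}K)w=R(w,u')V=0$. Therefore

$$(\nabla_wK)(u,u')=\langle\eta,w\rangle K(u,u')-K(\eta,w)\langle u,u'\rangle.\tag{3.6}$$

Next differentiate $KV_1=0$ along $a\in W$. Since $\Pi\nabla_aV_1=-B(a,V_2)$, equation (3.6) gives

$$K(B(a,V_2),u)=-K(\eta,a)\langle V_1,u\rangle.$$

Taking $u=V_1$, which is nonzero for a dense set of $x$, shows that $K\eta=0$. It follows that $KB(a,V_2)=0$.

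Now (2.2) and (3.6) give $Y_wK(u,u')=\langle\eta,w\rangle K(u,u')$. Applying $Y_w$ to $KB(a,V_2)=0$ and using (3.5), we obtain $KB(a,Gw)=0$. As $G$ maps $W$ onto itself, $KB=0$.

*Cleave pairs with $J\in W$.* We need only show that $\langle J,\eta\rangle=0$. The condition $J\in W$ persists nearby on $\Sigma$. So on $\Sigma_x$ we have $V_1^+=V_1^-=:u$, and $u$ is tangent to $\Sigma_x$. Since

$$\Pi\nabla_uV_1^\pm=(1+\langle\eta,V^\pm\rangle)u,$$

we get $\langle J,\eta\rangle u=0$.

The chart $x\mapsto V^+$ takes $\Sigma^\mu$ to a hypersurface transverse to the radial direction. No open piece of such a hypersurface lies in the proper subspace $W$. Thus $u\ne0$ on a dense subset of $\Sigma^\mu$, and the claim follows.

*Cleave pairs with $J\in E$.* We need only show that $\langle J,B(a,w)\rangle=0$. Here $W$ is tangent to $\Sigma_x$, and $V_2^+=V_2^-=:V_2$. Differentiating $\langle J,V_2\rangle=0$ along $a\in W$ and using $H^\pm V_2=V_2$ gives

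$$\langle J,B(a,V_2)\rangle=0.\tag{3.7}$$

For a section $w$ of $W$, the function

$$F=\langle V^+-V^-,w\rangle+\langle\eta,w\rangle(c^+-c^-)$$

vanishes on $\Sigma$. Its derivative there in the transverse direction $J$ is

$$\langle(H^+-H^-)J,w\rangle+\langle J,\nabla_Jw\rangle+\langle\eta,w\rangle|J|^2=0.$$

So $dF=0$ on $\Sigma$, and in particular $\nabla_xF=Y_w^+-Y_w^-=0$.

The common vector $Y_w$ is tangent to $\Sigma^\mu$, since $Y_w^\pm c^\pm=\langle V^\pm,w\rangle+2\langle\eta,w\rangle c$ is the same for both signs. By (3.5), $Y_wJ=\langle\eta,w\rangle J$. Applying $Y_w$ to (3.7) now gives $\langle J,B(a,G^+w)\rangle=0$, as required. ∎

**Proposition 3.2.** *If $\mathcal M$ is indecomposable and is not a line, then $A$ is a constant multiple of $I$ for every admissible pair.*

*Proof.* On a circle of length $2L$, continuity of $\ell$ at antipodes gives $\int_{-L}^LsA(x+s)\,ds=0$ for every $x$. Differentiating in $x$ shows that $A(x+L)$ equals the average of $A$.

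Let $m\ge2$. If $A=\lambda I$ everywhere, the Codazzi equation makes $\lambda$ constant. Otherwise there is an open set on which $A$ has at least two eigenvalues, of constant multiplicities. Its eigendistributions are adapted by Lemma 3.1. We derive a contradiction.

*Step 1: some eigendistribution is spherical and active on an open set.* Let $E$ have eigenvalue $\lambda$. For $u,u'\in E$ and $w\in W$, the Codazzi equation gives

$$\langle(\lambda-A)\nabla_uu',w\rangle=w(\lambda)\langle u,u'\rangle.$$

So the first condition in (3.4) holds, and $E$ has umbilical leaves. If $E$ has rank at least two, the Codazzi equation of a leaf reads $(\nabla_u\eta)_W=(R(u,u')u')_W$ for orthonormal $u,u'$. This vanishes by Lemma 2.1, so $E$ is spherical.

Suppose $\mathcal M$ is not flat, and fix $\mu$. Then $K(\cdot,\mu)\not\equiv0$. Otherwise $G=I$ by (2.1), and $x\mapsto V$ would be a local isometry on a dense set. So for some $E$ and $x$ we have $K|_E\ne0$ and $V_1\ne0$. Since $KV_1=0$, this $E$ has rank at least two. It is active near $\mu$.

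Suppose instead that $\mathcal M=\mathbf R^m/\Gamma$. Then $\Gamma$ is nontrivial, so the Dirichlet domain of a lift $\tilde\mu$ has a face. This face lies in the bisector $P$ of $\tilde\mu$ and some $\gamma^{-1}\tilde\mu$. Its interior points $y$ give cleave pairs with $J=\gamma y-y$. These jumps lie in one eigenspace $E$, which is active near $\mu$. It remains to treat the case where $E$ has rank one.

In that case the affine map $y\mapsto\gamma y-y$ sends $P$ into a line and has no zero, so it is constant on $P$. The linear part of $\gamma$ is therefore the identity or the reflection fixing the direction of $P$. In the second case, $\gamma^{-1}$ would fix the midpoint of $\tilde\mu$ and $\gamma^{-1}\tilde\mu$. So $\gamma$ is a translation. Its vector spans $E$ at all points near $\mu$, and $E$ is spherical with $\eta=0$.

*Step 2: a minimal distribution.* Among all spherical, adapted, active distributions on nonempty open sets, choose $E$ of least rank. By Step 1, $W\neq0$. Give $T\mathcal M\oplus\mathbf R$ the classical affine connection of Cartan,

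$$\widehat\nabla_a(w,s)=(\nabla_aw+sa,\ \partial_as).$$

Its curvature is $\widehat R(a,b)(w,s)=(R(a,b)w,0)$. Conditions (3.4) say exactly that the bundle

$$\mathcal W=\{(w,\langle\eta,w\rangle):w\in W\}$$

is parallel along $E$.

Let $\mathcal W'$ be spanned by $\mathcal W$ and the first derivatives of its sections. Shrink the open set so that $\mathcal W'$ has constant rank. For $u\in E$ and a section $\zeta$ of $\mathcal W$, Lemma 2.1 gives

$$\widehat\nabla_u\widehat\nabla_a\zeta=\widehat\nabla_a\widehat\nabla_u\zeta+\widehat\nabla_{[u,a]}\zeta.$$

Hence $\mathcal W'$ is also parallel along $E$. Its projection to $T\mathcal M$ is $W'=W\oplus\operatorname{span}B$. By Lemma 3.2, $E'=W'^\perp\subset E$ is adapted and active.

If $(0,1)\in\mathcal W'$ on an open set, then $\widehat\nabla_u(0,1)=(u,0)\in\mathcal W'$ there for all $u\in E$. This would force $E'=0$. So on a smaller open set, $\mathcal W'$ is the graph of a linear form on $W'$, and $E'$ is spherical. Minimality gives $E'=E$, and hence $\mathcal W'=\mathcal W$. Thus $\mathcal W$ is parallel on some connected open set $U$.

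*Step 3: the contradiction.* Intersecting $\mathcal W$ with the parallel bundle $T\mathcal M\oplus0$ shows that $W\cap\eta^\perp$ is parallel. It is adapted by Lemma 3.2, so it is zero by Proposition 2.1. Therefore $\mathcal W$ is spanned by $(\xi,1)$, where $\xi=\eta/|\eta|^2$, and $\nabla\xi=-I$.

Consider $\rho=\frac12|V+\xi|^2$. At regular pairs, its gradient in $\mu$ is $K(V+\xi)=0$. At cleave pairs its two branches agree, since $\langle J,\xi\rangle=0$. So $\rho$ is constant on the connected set $U\setminus S_x$. It thus defines a function $\rho(x)$, which is smooth on all of $\mathcal M$ because every $x$ forms a regular pair with some $\mu\in U$.

Up to the cut point, $\rho(\operatorname{Exp}_\mu tv)=\frac12|\xi-tv|^2$. Hence $\nabla_x^2\rho(X,X)=|X|^2$. For fixed $x$, the vectors $X=-\operatorname{Exp}_x^{-1}\mu$ fill an open set, so the Hessian of $\rho$ is the metric. By Tashiro's theorem, $\mathcal M=\mathbf R^m$, which is decomposable. ∎

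### 3.3 Proof of Theorem 3.1

An FM on a product consists of FMs on the factors. Also, for $N$ Euclidean points with mean $\bar x$,

$$\sum_jD_\phi(x_j,\mu)-\sum_jD_\phi(x_j,\bar x)=ND_\phi(\bar x,\mu)\geq0.$$

So every family (3.1) has the Gauss property.

For the converse, first let $(\ell,A)$ be admissible. Fix $i\ge1$ and write $\mathcal M=\mathcal M_i\times\mathcal N$. Proposition 3.2, applied to each slice $\mathcal M_i\times\{z\}$, shows that the $\mathcal M_i$-block of $A$ is $a(z)I$.

For $e\in T_z\mathcal N$, let $Y$ be the $\mathcal M_i$-component of $Ae$, viewed as a vector field on the slice. The Codazzi equation gives $\nabla Y=e(a)I$. If $e(a)\neq0$, Tashiro's theorem applied to $|Y|^2/(2e(a)^2)$ makes $\mathcal M_i$ Euclidean, which is excluded. So $a$ is constant and $Y$ is parallel.

Each operator $S$ of Definition 2.1 for $\mathcal M_i$ gives an operator $S\oplus0$ for $\mathcal M$. Since $A$ commutes with it, $SY=0$. If $Y\ne0$, Proposition 2.1 forces $\mathcal M_i$ to be a circle. But on a circle, $J\otimes J$ does not annihilate $Y$. Hence $Y=0$.

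We have shown that $A=A_0\oplus a_1I\oplus\dots\oplus a_rI$. By the Codazzi equation, $A_0$ depends only on $\mu_0$ and is the Hessian of a function $\phi$. Since $A\geq0$, the function $\phi$ is convex and $a_i\ge0$. Integrating (3.2) on the connected dense set $\mathcal M\setminus\operatorname{Cut}(x)$ gives

$$\ell=D_\phi+\tfrac12\textstyle\sum_ia_id_i^2.\tag{3.8}$$

This proves (3.1), with $h(x)=q(x;x)$, when $q$ is smooth near the diagonal.

Finally, let $\mathcal M$ be homogeneous and $q$ only continuous. For a smooth compactly supported probability density $\psi$ on the isometry group, put

$$\ell_\psi(x,\mu)=\int\psi(g)\,\ell(gx,g\mu)\,dg,\qquad A_\psi=\int\psi(g)\,g^*A\,dg.$$

The field $A_\psi$ is smooth because the group acts transitively. So $(\ell_\psi,A_\psi)$ is admissible, and $\ell_\psi$ has the form (3.8).

As $\psi$ concentrates at the identity, $\ell_\psi\to\ell$. Evaluating on pairs that differ in only one factor shows that each $a_i$ converges, and that $D_{\phi_\psi}$ converges to a continuous function. Normalize $\phi_\psi=D_{\phi_\psi}(\cdot,0)$. Then $\phi_\psi$ converges to a convex function $\phi$, and $\nabla\phi_\psi$ converges to a continuous subgradient of $\phi$. Hence $\phi$ is $C^1$, and (3.8) holds for $\ell$. ∎

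## 4 The Gaussian distribution on the Stiefel manifold

Let $1\le p<n$. The tangent space of $\mathrm{St}(p,n)=SO(n)/SO(n-p)$ at the origin is $\mathfrak a\oplus\mathfrak b$, where $\mathfrak a=\mathfrak{so}(p)$ and $\mathfrak b=\mathbf R^{(n-p)\times p}$. We allow any of the invariant metrics $\beta\|a\|_F^2+\|b\|_F^2$ with $\beta>0$. The value $\beta=1$ gives the metric $\operatorname{trace}(U^TV)$ of [5], and $\beta=\frac12$ gives the normal homogeneous metric.

**Proposition 4.1.** *$\mathrm{St}(p,n)$ is indecomposable.*

*Proof.* The identity component of the isometry group of a compact product preserves both factor distributions. A decomposition would therefore give an orthogonal splitting $\mathfrak a\oplus\mathfrak b=\mathfrak m_1\oplus\mathfrak m_2$, invariant under $SO(p)\times SO(n-p)$. By integrability, each $\mathfrak{so}(n-p)+\mathfrak m_i$ would be a proper subalgebra. Since $\mathfrak b$ generates $\mathfrak{so}(n)$, neither $\mathfrak m_i$ contains $\mathfrak b$.

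Unless $(p,n)$ is $(2,4)$ or $(3,4)$, the module $\mathfrak b$ is irreducible and does not occur in $\mathfrak a$. It then lies in some $\mathfrak m_i$, a contradiction.

For $(2,4)$, we have $\mathfrak b=\mathfrak b_+\oplus\mathfrak b_-$, and $\mathfrak a,\mathfrak b_+,\mathfrak b_-$ are inequivalent irreducible modules. Each $\mathfrak m_i$ contains one of $\mathfrak b_\pm$. Both brackets $[\mathfrak b_\pm,\mathfrak b_\pm]$ have nonzero $\mathfrak a$-component, so $\mathfrak a\subset\mathfrak m_1\cap\mathfrak m_2$, a contradiction.

For $(3,4)$, the manifold is $SO(4)$. The nonzero proper invariant subalgebras are $\mathfrak a$ and the two simple ideals. Since $\mathfrak a^\perp=\mathfrak b$, the $\mathfrak m_i$ must be the ideals. Their subgroups meet at both $I$ and $-I$, whereas complementary slices of a product meet only once. ∎

The last case shows why the global argument is needed. For $\beta=\frac12$, the manifold $\mathrm{St}(3,4)$ is locally a product of two spheres, yet Theorem 3.1 allows it only one scale parameter.

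It remains to determine $h$. On a compact homogeneous space, define a self-adjoint operator on $L^2(\mathcal M)$ and a set of *exceptional scales* by

$$T_\sigma u(\mu)=\int f(x;\mu,\sigma)u(x)\,dx,\qquad \mathcal E=\{\sigma>0:\ker T_\sigma\ne0\}.$$

**Theorem 4.1.** *Let $\mathcal M$ be $\mathrm{St}(p,n)$, or any compact indecomposable homogeneous space. The nontrivial families with the Gauss property are exactly*

$$q(x;\mu)=(1+u(x))\,f(x;\mu,\sigma),$$

*where $\sigma>0$, $u>-1$ is continuous, and $T_\sigma u=0$. For $\sigma\notin\mathcal E$, the only such family is the Gaussian. For each $\sigma\in\mathcal E$ there are others, with $u$ smooth. The set $\mathcal E$ is countable and accumulates at $0$.*

*Proof.* By Theorem 3.1, $q$ is $f$ times a function $1+u$ of $x$. Since $T_\sigma1=1$, the normalization of $q$ is equivalent to $T_\sigma u=0$.

The operator $T_\sigma$ commutes with isometries. It therefore preserves each of the countably many isotypic components of $L^2(\mathcal M)$. These are finite-dimensional and consist of smooth functions. On each, $T_\sigma$ is analytic in $\sigma>0$ and tends to the identity as $\sigma\to0$. Its determinant has at most countably many zeros, so $\mathcal E$ is countable. For $\sigma\in\mathcal E$, a small multiple of a smooth null vector gives $u$.

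Next, $T_\sigma$ is never positive semidefinite. For compact symmetric spaces this is in [7]. Here we use the classical observation that a positive definite kernel inherits regularity from its diagonal. Suppose $k=e^{-d^2/2\sigma^2}$ has the form $\langle\Phi(x),\Phi(y)\rangle$ in a Hilbert space. Along a unit speed geodesic $\gamma$, for small $t$,

$$\|\Phi(\gamma_t)+\Phi(\gamma_{-t})-2\Phi(\gamma_0)\|^2=6-8e^{-t^2/2\sigma^2}+2e^{-2t^2/\sigma^2}=O(t^4).$$

Hence $k(x,\gamma_t)+k(x,\gamma_{-t})-2k(x,\gamma_0)=O(t^2)$. Now choose $d(x,\gamma_0)$ equal to the diameter, with $\gamma$ a minimizing geodesic towards $x$. The same expression is then at least a positive multiple of $t$, a contradiction.

So for every $\sigma$, the least eigenvalue of $T_\sigma$ on some isotypic component is negative. That eigenvalue tends to $1$ as the scale tends to $0$. By continuity, $\mathcal E$ meets $(0,\sigma)$. ∎

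For Euclidean location families, samples of size three already characterize the normal law [2, 10]. On a compact homogeneous space, no bounded size does.

**Proposition 4.2.** *On a compact homogeneous space, for every $N$ there is a non-Gaussian family, depending only on $d(x,\mu)$, whose MLEs are exactly the FMs for all samples of size at most $N$.*

*Proof.* Let $\Delta$ be the diameter, and let $\mu$ be an FM of a sample. Suppose $d(x_1,\mu)=\Delta$. Take second differences with step $t$ at $\mu$, along a minimizing geodesic to $x_1$. That of $c(x_1,\cdot)$ is at most $-\Delta t+t^2/2$. The others are at most $Ct^2$, by semiconcavity of $c$. Their sum is negative for small $t$, which contradicts minimality.

By compactness, there is then $\delta>0$ such that $d(x_j,\mu)\le\Delta-\delta$ for every sample of size at most $N$ and each of its FMs. Let $\chi\ge0$ be smooth and vanish exactly on $[0,\Delta-\delta]$. Take $q$ proportional to $\exp(-d^2/2-\chi(d))$. By homogeneity, its normalizing factor does not depend on $\mu$. The added penalty is nonnegative and vanishes at every FM, so the maximizers are unchanged. ∎

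## 5 Manifolds on which the Fréchet mean is not an MLE

Without homogeneity, the normalizing factor in (1.1) may depend on $\mu$. One might hope to correct this by a different choice of model. In general that is impossible.

**Theorem 5.1.** *Every closed connected manifold of dimension $m\geq2$ has a smooth metric for which every family with the Gauss property is trivial.*

*Proof.* Our metric will have a point where all sectional curvatures are positive, so it will be indecomposable. Put $k=e^{-d^2/2\sigma^2}$. By Theorem 3.1, it suffices to arrange that no $\sigma>0$ and no positive measure $\nu$ satisfy

$$\int k(x,\mu)\,d\nu(x)=1\quad\text{for all }\mu.\tag{5.1}$$

A sequence of small bumps will exclude small $\sigma$, and a thin tube will exclude the rest.

**Small scales.** Start with a metric containing a Euclidean ball of radius $10$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Put

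$$z_j=e_1/j,\qquad \rho_j=2^{-(m+2)j},\qquad r_j=\rho_j^3,\qquad \epsilon_j=2^{-j^2}.$$

Replace the metric on the ball by

$$\Big(1+\sum_{j\ge j_0}\epsilon_j\chi(|y-z_j|/r_j)\Big)^2|dy|^2.$$

It is smooth because $\sum_j\epsilon_jr_j^{-l}<\infty$ for every $l$. We claim that, for $j_0$ large, (5.1) fails for all $\sigma\le2^{-j_0}$, whatever the metric is outside the ball. The constants below depend only on $m$ and $\chi$.

Assume (5.1). Let $|z|\le2$, $L\le1$ and $d(\mu,z)\le L/4$. The sphere of radius $L$ about $z$ has an $L/4$-net with at most $C$ points. If $d(x,z)\ge L$, some net point $z'$ satisfies $d(x,z')\le d(x,\mu)-L/2$. Applying (5.1) at the net points gives

$$\int_{d(x,z)\ge L}k(x,\mu)\,d\nu(x)\le Ce^{-L^2/8\sigma^2}.\tag{5.2}$$

For a large constant $b$ and small $\sigma$, it follows that $\nu(\mathcal B(z,b\sigma))\ge\frac12$. Also, (5.1) bounds the mass of every ball of radius $\sigma$ by $e^{1/2}$. Hence $\nu(\mathcal B(z,1))\le C\sigma^{-m}$.

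Choose $j\geq j_0$ with $2^{-j-1}<\sigma\le2^{-j}$, and drop the index $j$ from $z,\rho,r,\epsilon$. Put

$$\mathcal B=\mathcal B\big(z,1/(10j^2)\big),\qquad \theta=\epsilon r/\sigma=2^{-j^2+O(j)},\qquad k_0=e^{-|x-\mu|^2/2\sigma^2}.$$

The ball $\mathcal B$ meets only one bump. For $x,\mu\in\mathcal B$ we have $0\le d(x,\mu)-|x-\mu|\le2\epsilon r$, and this difference is zero if the segment $[x,\mu]$ misses the bump. In particular, $0\le k_0-k\le C\theta$.

Define an averaged central difference of order $2j$ by

$$\Lambda F=\sum_{i=-j}^j\lambda_i\operatorname*{avg}_{|\omega|=1}F(z+i\rho\omega),\qquad \lambda_i=(-1)^i\binom{2j}{j+i}\Big/\binom{2j}{j}.$$

Then $\Lambda1=0$, $\lambda_0=1$ and $|\lambda_i|\le1$. Applying $\Lambda$ to (5.1) in the variable $\mu$ gives

$$\int_{\mathcal B}\Lambda(k_0-k)\,d\nu=\int_{\mathcal B}\Lambda k_0\,d\nu+\int_{\mathcal M\setminus\mathcal B}\Lambda k\,d\nu.\tag{5.3}$$

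The derivative of order $2j$ of $e^{-t^2/2}$ is bounded by $(2j)^j$. So the first term on the right has absolute value at most $C\sigma^{-m}(2j)^j(\rho/\sigma)^{2j}=o(\theta)$. The second is $o(\theta)$ by (5.2).

On the left, consider first the term $i=0$. The annulus $b\sigma\le d(x,z)\le3b\sigma$ contains a ball of radius $b\sigma$, so its mass is at least $\frac12$. On this annulus, $d(x,z)-|x-z|=\epsilon r\int_0^1\chi$. The term is therefore at least $\theta/C$.

Now let $i\ne0$. If $|x-z|\ge\rho^2$, the segment from $x$ to $z+i\rho\omega$ meets the bump for at most a fraction $C\rho$ of the directions $\omega$. This is where $m\geq2$ is used. If $|x-z|<\rho^2$, the distance involved is at most $Cj\rho$, so $k_0-k\le C\theta j\rho/\sigma$. All these terms together contribute at most

$$Cj^2\sigma^{-m-1}\rho\,\theta=o(\theta).$$

Thus (5.3) fails for large $j$, which proves the claim. Fix such a $j_0$.

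**The remaining scales.** Away from the Euclidean ball, replace a small disc by a cylinder of length $1$ and radius $\varepsilon$. Close it with a cap of diameter $O(\varepsilon)$ that is round near its tip $o$. The diameter of $\mathcal M$ can be kept bounded as $\varepsilon\to0$. Let $\mu_t$ lie on the cylinder at distance $t\in[0,1]$ from the cap. The cross-sections separate $\mathcal M$, so uniformly in $x$ and $t$,

$$d(x,\mu_t)=|d(x,o)-t|+O(\varepsilon).$$

Suppose (5.1) has solutions with $\sigma\ge2^{-j_0}$ along a sequence $\varepsilon\to0$. Normalize the measures to have mass one, and push them forward by $d(\cdot,o)$. Along a subsequence, they converge to a compactly supported probability measure $\bar\nu$, and the scales converge to some $\sigma\in(0,\infty]$.

Put $F_\sigma(s)=2\sigma^2(1-e^{-s^2/2\sigma^2})$ and $F_\infty(s)=s^2$. Then $\int F_\sigma(s-t)\,d\bar\nu(s)$ is constant for $t\in[0,1]$. By analyticity, it is constant on $\mathbf R$. But it is strictly less than $\sup F_\sigma$, and it tends to $\sup F_\sigma$ as $t\to\infty$. This contradiction shows that a sufficiently small $\varepsilon$ excludes all remaining scales. ∎

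## 6 Conclusions

On a complete manifold that is neither a line nor a product, requiring the FM to be the MLE forces a Gaussian kernel, with no invariance assumption on the model. On the Stiefel manifold, this singles out the distribution of [5] at all but countably many scales, and the exceptions do occur. For suitable non-homogeneous metrics, no nontrivial model exists. We have not located the exceptional scales explicitly, nor characterized the non-homogeneous metrics for which (5.1) has a solution.
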